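# A short proof of the Monteiro–Adler path following theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Adler proved that a full primal-dual Newton step, taken from a strictly feasible point near the central path of a linear program, stays strictly feasible and near the path and multiplies the duality gap by $1-\delta/\sqrt n$, provided that $\delta$ and the neighborhood radius $\theta$ satisfy an explicit inequality. We prove this for their whole range of constants from one linear equation for the new point, by summing it, squaring it and inspecting its sign. No scaling, auxiliary lemma or estimate of the search direction is needed. For $n\ge2$ and real data, we also show that the two relations used in the proof describe exactly which complementarity products one step can produce.

*Key words:* Interior-point methods, linear programming, primal-dual algorithms, path following, Newton step.

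## 1. Introduction

We are concerned with the problem
$$\text{(P)}\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\quad x\ge0,$$
where $A$ is an $m\times n$ matrix of rank $m$. Building on Megiddo [7] and on Kojima, Mizuno and Yoshise [3], Monteiro and Adler [10] gave a primal-dual algorithm that solves (P) in $O(\sqrt nL)$ iterations for integer data of size $L$. A parallel result for complementarity problems is in [4]. The main result of [10], its Theorem 4.1, says that an iteration preserves strict feasibility and closeness to the central path while reducing the duality gap by a fixed factor. The subject of this paper is a simpler proof of that theorem.

The earlier proofs known to us first identify the new centering error with the vector of products $\Delta x_i\Delta z_i$, and then study the directions $\Delta x$ and $\Delta z$. In [10] the directions are scaled by $(Z^{-1}X)^{\mp1/2}$ and passed to a lemma on pairs of vectors. Mizuno, Todd and Ye [9] sharpened that lemma by separating positive from negative products, and lemmas of this type underlie the textbook accounts [11, 13]. Lee and Vempala [5] use projection matrices instead. The most elementary treatments we know are those of Saxena [12] and of Mehlhorn and Saxena [8]. The latter includes a variant by Karrenbauer which avoids scaled variables. That variant still needs a sum-of-squares identity for the directions and, as written, loses a factor of two. The recent short analysis of Ma, Végh and Vladu [6] concerns a modified Newton step.

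We eliminate the directions at the outset. In terms of the new point $(\hat x,\hat y,\hat z)$ and the target $\hat\mu$, the linearized complementarity condition reads
$$z_i\hat x_i+x_i\hat z_i=x_iz_i+\hat\mu .$$
Summing this equation gives the duality gap, squaring it gives closeness to the path, and its sign gives strict feasibility.

Two of the ideas involved are borrowed. The sign argument is that of [12, Fact 1] and [8, Claim 5], where this form of the equation is used for positivity only. Bounding a vector with zero sum through its positive entries is the device of [9], and the resulting 1-norm estimate is familiar in complementarity theory [1, 2]. Our contribution is to obtain all three conclusions directly from the displayed equation, so that the usual preparatory results can be dropped.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the theorem, its consequences and its proof. Section 5, which that proof does not need, shows that no information about the new products has been discarded. Section 6 compares the argument with earlier ones.

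## 2. Theoretical background

We keep the notation of [10], but allow real data. The dual of (P) is
$$\text{(D)}\qquad \max\ b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y+z=c,\quad z\ge0 .$$
We write $w=(x,y,z)$ and denote the set of strictly feasible points by
$$W=\{w;\ Ax=b,\ A^{\mathrm T}y+z=c,\ x>0,\ z>0\}.$$
For $w\in W$, the duality gap is $g(w)=c^{\mathrm T}x-b^{\mathrm T}y=x^{\mathrm T}(c-A^{\mathrm T}y)=x^{\mathrm T}z$.

Let $f(w)=(x_1z_1,\dots,x_nz_n)^{\mathrm T}$, and let $e$ be the vector of ones. The central path $\Gamma$ consists of the points $w\in W$ at which $f(w)$ is a multiple of $e$. The Euclidean norm is $\|\cdot\|$, the 1-norm is $\|\cdot\|_1$, and $X$, $Z$ are the diagonal matrices formed from $x$, $z$.

## 3. The algorithm

Given $w\in W$ and $\hat\mu>0$, the algorithm of [10] moves to $\hat w=w-\Delta w$, where
$$Z\Delta x+X\Delta z=XZe-\hat\mu e,\qquad A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta z=0 .$$
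Substituting $\Delta w=w-\hat w$ turns this system into
$$z_i\hat x_i+x_i\hat z_i=x_iz_i+\hat\mu,\qquad i=1,\dots,n, \tag{3.1a}$$
$$A\hat x=b,\qquad A^{\mathrm T}\hat y+\hat z=c. \tag{3.1b}$$
We call $\hat w$ the *Newton point* of $(w,\hat\mu)$. It exists and is unique, because eliminating $\hat x$ and $\hat z$ leaves the system $AZ^{-1}XA^{\mathrm T}\hat y=AZ^{-1}(Xc-\hat\mu e)$, whose matrix is positive definite.

Fix constants $\theta$ and $\delta$ with
$$0\le\theta<1,\qquad 0<\delta<\sqrt n, \tag{3.2a}$$
$$\frac{\theta^2+\delta^2}{2(1-\theta)}\le\theta\,(1-\delta/\sqrt n). \tag{3.2b}$$
These are the conditions of [10], except that $\theta<\frac12$ is required there. The choice $\theta=\delta=0.35$ works for every $n$.

**Algorithm 3.1** (Monteiro and Adler).

*Step 0:* The input is a tolerance $\varepsilon>0$ and a point $w^0\in W$ with $\|f(w^0)-\mu_0e\|\le\theta\mu_0$, where $\mu_0=g(w^0)/n$. Put $k=0$.

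*Step 1:* Return $w^k$ if $g(w^k)\le\varepsilon$.

*Step 2:* Put $\mu_{k+1}=\mu_k(1-\delta/\sqrt n)$, and let $w^{k+1}$ be the Newton point of $(w^k,\mu_{k+1})$. Increase $k$ by one and repeat from Step 1.

## 4. Convergence results

The following statement contains Theorem 4.1 of [10]. We record its consequences first and prove it at the end of the section.

**Theorem 4.1.** *Suppose that $\theta$ and $\delta$ satisfy (3.2), and that $w\in W$ satisfies*
$$\|f(w)-\mu e\|\le\theta\mu,\qquad\text{where }\mu=x^{\mathrm T}z/n. \tag{4.1}$$
*Put $\hat\mu=\mu(1-\delta/\sqrt n)$, and let $\hat w$ be the Newton point of $(w,\hat\mu)$. Then*

(a) $\|f(\hat w)-\hat\mu e\|\le\|f(\hat w)-\hat\mu e\|_1\le\theta\hat\mu$,

(b) $\hat w\in W$,

(c) $g(\hat w)=\hat x^{\mathrm T}\hat z=n\hat\mu$.

The reason for (a) is easy to describe. Two numbers with a prescribed sum cannot have a large product, so (3.1a) keeps each $\hat x_i\hat z_i$ from overshooting $\hat\mu$ by much. The new products average exactly $\hat\mu$, so their total shortfall equals their total overshoot.

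**Corollary 4.1.** *Given an input as in Step 0 with $\varepsilon<n\mu_0$, Algorithm 3.1 returns a point of $W$ with duality gap at most $\varepsilon$ within $\lceil(\sqrt n/\delta)\ln(n\mu_0/\varepsilon)\rceil$ iterations.*

**Proof.** By induction, Theorem 4.1 applies to each $w^k$ with $\mu=\mu_k$. Hence $w^k\in W$ and
$$g(w^k)=n\mu_0(1-\delta/\sqrt n)^k\le n\mu_0\exp(-k\delta/\sqrt n).\qquad\square$$

For fixed $\delta$ and $n\mu_0/\varepsilon=2^{O(L)}$, this is the bound $O(\sqrt nL)$. Constructing a starting point and rounding to an exact optimum are separate from Theorem 4.1. They are discussed in [10, Sections 4 and 5], and we leave them unchanged.

**Proof of Theorem 4.1.** Write $f_i=x_iz_i$ and $\hat f_i=\hat x_i\hat z_i$. By (3.1a), the two numbers
$$z_i\hat x_i\ \text{ and }\ x_i\hat z_i\quad\text{have sum }\ f_i+\hat\mu\ \text{ and product }\ f_i\hat f_i. \tag{4.2}$$

(c) The vector $x-\hat x$ lies in the null space of $A$, and $z-\hat z$ lies in the range of $A^{\mathrm T}$. Adding (3.1a) over $i$ therefore gives
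$$0=(x-\hat x)^{\mathrm T}(z-\hat z)=x^{\mathrm T}z-(x^{\mathrm T}z+n\hat\mu)+\hat x^{\mathrm T}\hat z=\sum_i(\hat f_i-\hat\mu). \tag{4.3}$$

(a) Since $4st\le(s+t)^2$ for all real $s$ and $t$, (4.2) gives $4f_i\hat f_i\le(f_i+\hat\mu)^2$, that is,
$$\hat f_i-\hat\mu\le\frac{(f_i-\hat\mu)^2}{4f_i}. \tag{4.4}$$
By (4.1), the $f_i$ have mean $\mu$ and are at least $(1-\theta)\mu$. Using (4.3), (4.4), these two facts, (4.1) and (3.2b) in turn, we get
$$\begin{aligned}
\sum_i|\hat f_i-\hat\mu|&=2\sum_{\hat f_i>\hat\mu}(\hat f_i-\hat\mu)\le\sum_i\frac{(f_i-\hat\mu)^2}{2f_i}\\
&\le\frac{\sum_i(f_i-\mu)^2+n(\mu-\hat\mu)^2}{2(1-\theta)\mu}\le\frac{\theta^2+\delta^2}{2(1-\theta)}\,\mu\le\theta\hat\mu .
\end{aligned}$$
This proves (a), as $\|\cdot\|\le\|\cdot\|_1$.

(b) By (a), $\hat f_i\ge(1-\theta)\hat\mu>0$. The two numbers in (4.2) thus have positive sum and positive product, so both are positive. Hence $\hat x>0$ and $\hat z>0$, and (3.1b) gives $\hat w\in W$. $\square$

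## 5. Exactness of the analysis

The proof keeps only two facts about the new products, namely (4.3) and (4.4). We now show that, given the old products and the target, nothing more can be said about them.

**Proposition 5.1.** *Let $n\ge2$, $\hat\mu>0$, and $f,v\in\mathbb R^n$ with $f>0$. Put $r_i=(f_i-\hat\mu)^2/(4f_i)$. The following are equivalent.*

(i) *There are a problem (P), with real data and $A$ of full row rank, and a point $w\in W$ with $f(w)=f$, such that the Newton point $\hat w$ of $(w,\hat\mu)$ has $f(\hat w)=v$.*

(ii) *$e^{\mathrm T}v=n\hat\mu$, and $v_i\le\hat\mu+r_i$ for all $i$.*

**Proof.** The derivations of (4.3) and (4.4) hold for every $w\in W$ and $\hat\mu>0$, so (i) implies (ii).

Assume (ii), and put $x=e$ and $z=f$. Since $(f_i+\hat\mu)^2\ge4f_iv_i$, there are two real numbers with sum $f_i+\hat\mu$ and product $f_iv_i$. Define $\hat x_i$ and $\hat z_i$ by setting $z_i\hat x_i$ and $x_i\hat z_i$ equal to these numbers. Then (3.1a) holds and $\hat x_i\hat z_i=v_i$. The expansion in (4.3) gives
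$$(x-\hat x)^{\mathrm T}(z-\hat z)=e^{\mathrm T}v-n\hat\mu=0.$$

If $\hat z\ne z$, put $a=z-\hat z$ and $\hat y=1$. Otherwise put $\hat y=0$ and let $a$ be any nonzero vector orthogonal to $x-\hat x$, which exists because $n\ge2$. With $A=a^{\mathrm T}$, $b=a^{\mathrm T}x$, $c=z$ and $y=0$, we have $w\in W$, and (3.1b) holds. Thus $\hat w$ is the Newton point of $(w,\hat\mu)$. $\square$

Monteiro and Adler [10, end of Section 4] ask how large $\delta$ may be if only strict feasibility of $\hat w$ is wanted. For $w\in\Gamma$ they obtain a sufficient bound that tends to $\sqrt2$ as $n\to\infty$. The coordinatewise estimates of [9] raise this limit to $2$. Proposition 5.1 gives the exact threshold.

**Corollary 5.1.** *Let $n\ge2$ and $0<\delta<\sqrt n$. For $w\in\Gamma$, put $\hat\mu=(1-\delta/\sqrt n)\,g(w)/n$. The Newton point of $(w,\hat\mu)$ lies in $W$ for every problem (P) with $n$ variables and real data, and for every $w\in\Gamma$, if and only if*
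$$\delta<\frac{2\sqrt n}{\sqrt n+1}.$$

**Proof.** Put $t=\delta/\sqrt n$ and $f=\mu e$ with $\mu>0$, so that $r_i=t^2\mu/4$. By (4.2), $\hat w\in W$ exactly when $f(\hat w)>0$. A coordinate of a vector satisfying (ii) is smallest when all the other coordinates equal their upper bounds. Its value is then
$$(1-t)\mu-(n-1)\frac{t^2\mu}{4}=\frac\mu4\left((2-t)^2-nt^2\right).$$
This is positive exactly when $t(\sqrt n+1)<2$. $\square$

## 6. Remarks

The proof in Section 4 uses the orthogonality of feasible displacements, the scalar inequality $4st\le(s+t)^2$, and the arithmetic that produces the terms $\theta^2+\delta^2$ and $1-\theta$ of (3.2b). It omits the following steps of earlier proofs.

1. The formula $\hat x_i\hat z_i=\hat\mu+\Delta x_i\Delta z_i$, on which the analyses in [5, 8, 10–13] rest.
2. The passage to scaled directions or projections. This occurs in all of those analyses except Karrenbauer's variant in [8].
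3. A separate estimate for the pair of directions, such as [10, Lemma 4.1], [13, Lemma 5.3], [5, Lemma 6] or Karrenbauer's sum-of-squares identity.
4. A further argument for positivity. The one in [10] needs $\theta<\frac12$, and those in [11, 13] examine the whole segment from $w$ to $\hat w$. This saving is already made in [8, 12].

The gain is in the derivation, and we do not claim the inequality (4.4) itself as new. Through the formula in item 1, it is equivalent to the coordinatewise upper bound of [9].

Finally, the better Euclidean constant of [9] costs one more line. The positive and negative parts of $f(\hat w)-\hat\mu e$ are orthogonal, and by (4.3) they have the same 1-norm. Hence $\|f(\hat w)-\hat\mu e\|\le\|f(\hat w)-\hat\mu e\|_1/\sqrt2$. It follows that (b), (c) and the bound $\|f(\hat w)-\hat\mu e\|\le\theta\hat\mu$ remain true when the denominator $2(1-\theta)$ in (3.2b) is replaced by $2\sqrt2\,(1-\theta)$.

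## References

[1] M. E.-Nagy, T. Illés, Yu. Nesterov and P.R. Rigó, "Interior-point algorithms for monotone linear complementarity problem based on different predictor directions," arXiv:2507.22185 (2025).

[2] T. Illés, M. Nagy and T. Terlaky, "A polynomial path-following interior point algorithm for general linear complementarity problems," *Journal of Global Optimization* 47 (2010) 329–342.

[3] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) 29–47.

[4] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* 44 (1989) 1–26.

[5] Y.T. Lee and S.S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734 (2021).

[6] H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).

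[7] N. Megiddo, "Pathways to the optimal set in linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) 131–158.

[8] K. Mehlhorn and S. Saxena, "A still simpler way of introducing the interior-point method for linear programming," arXiv:1510.03339 (2015).

[9] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

[10] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: Linear programming," *Mathematical Programming* 44 (1989) 27–41.

[11] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised edition (Springer, New York, 2005).

[12] S. Saxena, "Still simpler way of introducing interior-point method for linear programming," arXiv:1412.0652 (2014).

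[13] S.J. Wright, *Primal-Dual Interior-Point Methods* (SIAM, Philadelphia, 1997).
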